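# Sparse Training Reproduces Dense Training at Logarithmic Fan-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse training algorithms evaluate gradients only at sparse networks. We determine how sparse these networks can be if dense training is to be reproduced with polynomial overhead. Consider a network with analytic activations, fixed depth, arbitrary width and path norm $R$. We show that its gradient is, up to an error $\varepsilon$, a signed average of gradients at random subnetworks in which each neuron keeps $O(R^2\log(R/\varepsilon))$ connections. Plain subsampling needs order $1/\varepsilon$ connections. As a consequence, every training run with noisy gradients and bounded path norm can be reproduced in total variation, at a fan-in logarithmic in the network size and the number of steps. No convexity, Polyak–Łojasiewicz or stability condition is needed. The bound is sharp already for logistic regression. There, training through $k$-sparse models costs $\exp(\Theta(R^2\log^2(1/\varepsilon)/k))$ gradients up to polynomial factors, and becomes impossible below $k\asymp R\log(1/\varepsilon)$.

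## 1 Introduction

Most weights of a trained neural network can often be removed with little loss of accuracy (Frankle & Carbin, 2019). Sparse training tries to use this redundancy from the first step. Examples are RigL (Evci et al., 2020), Top-KAST (Jayakumar et al., 2020) and the mirror descent method LinBreg (Bungert et al., 2022). The Multilevel LinBreg algorithm of Lunk, Scott & Bungert (2026) saves further work by updating only the active weights in most steps.

These methods may keep a dense state, such as the dual variable of LinBreg, and may compute derivatives with respect to inactive weights. Their common restriction is that the data only ever pass through sparse networks. It is unclear what this restriction costs. The loss is nonlinear in the weights, so the gradient at a subnetwork is a biased estimate of the dense gradient. With $k$ sampled connections per neuron, the bias is generally of order $1/k$. Following a long training run requires very accurate gradients, and this appears to force $k$ up to the full width.

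We show that an exponentially smaller $k$ suffices. The idea is to use a hierarchy of sparsity levels and to extrapolate from them to the dense level, which is never evaluated. On some levels the algorithm descends and on others it ascends. The main difficulty is to control the extrapolation error to arbitrary order, uniformly in the width and the data. We then prove that no algorithm can improve the resulting dependence on the norm and the accuracy.

Section 3 describes the method, Section 4 analyzes it, and Section 5 proves its optimality. The results are as follows.

- At depth $D$ and path norm $R$, fan-in $O(D^4R^2\log(DR/\varepsilon))$ recovers the dense gradient to accuracy $\varepsilon$ with polynomial overhead. With further logarithmic factors in the fan-in, one subnetwork gradient, multiplied by a number in $[-2,2]$, has bias at most $\varepsilon$ (Theorem 4.3).
- Every noisy-gradient training procedure with bounded path norm, including dense training followed by pruning, can be reproduced by sparse training (Corollary 4.4).
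- For logistic regression we determine the trade-off between sparsity and the number of gradients, up to polynomial factors and constants in the exponent. Polynomial cost is possible exactly from $k\asymp R^2\log(1/\varepsilon)$ on (Theorem 5.3).

## 2 Related Work

**Sparse training.** Guarantees for hard thresholding rely on restricted strong convexity or a sparse Polyak–Łojasiewicz (PL) inequality (Axiotis & Sviridenko, 2022; Peste et al., 2021). Lunk et al. (2026, Assumption 2) use a Bregman PL condition. For the $\ell_1$ regularizer this condition is very restrictive: a short step from $\theta=v=0$ leaves $\theta$ unchanged, so the condition forces $0$ to be a global minimizer. General analyses of masked forward passes have an error term caused by the mask, or assume that its effect is small relative to the gradient (Lin et al., 2020; Mohtashami et al., 2022). Sparsifying only the backward pass is unbiased, but keeps the forward pass dense (Oktay et al., 2021). Kumar et al. (2024) give barriers to pruning at initialization.

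**Sparse approximation.** Our subnetworks are drawn by Maurey's method (Pisier, 1981), with path weights as in Barron & Klusowski (2018). For smooth losses of linear predictors, a single sparse model needs in general order $R^2/\varepsilon$ weights to reach accuracy $\varepsilon$ (Shalev-Shwartz et al., 2010). We show that the models evaluated during training can be much sparser than this.

**Extrapolation.** Combining sample sizes to cancel bias is Richardson extrapolation, or the generalized jackknife (Schucany et al., 1971; Jiao & Han, 2020). It has been used in multilevel Monte Carlo (Lemaire & Pagès, 2017) and in conditional stochastic optimization (He & Kasiviswanathan, 2023). Randomized multilevel estimators remove bias entirely, but have no bound on the largest sample size (Blanchet & Glynn, 2015). Well-conditioned extrapolation appears in Low et al. (2019), and the use of Markov's inequality on the points $1/k$ in Chen et al. (2024). The new ingredient in our upper bound is Lemma 4.2, a remainder estimate for deep networks that is independent of the width and explicit in the order.

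**Lower bounds.** Our hard instances use the duality between polynomial approximation and bounded indistinguishability (Bogdanov et al., 2016). Decay of the form in Lemma 5.1 was proved for symmetric distributions by Bogdanov et al. (2019). We give a short direct proof of the case we need. The noisy gradient model is that of Abbe & Sandon (2020).

## 3 Method

We consider a feed-forward network whose neurons are arranged in layers $0,\dots,D$. Layer $0$ holds the input $x$, with entries in $[-1,1]$. One entry may be constant, to provide biases. Every other neuron $i$ computes

$$a_i=\sum_j W_{ij}h_j,\qquad h_i=\phi(a_i),$$

where $j$ ranges over neurons in lower layers. Skip connections are allowed. Layer $D$ consists of one output neuron $o$.

We write $\theta=(W_{ij})\in\mathbb R^N$ and $\ell(\theta;x,y)=\psi_y(a_o)$. For a batch or data distribution $B$, the mean loss is $\mathcal L_B$. The *fan-in* of $\theta$ is the largest number of non-zero incoming weights of a neuron. Gradients are measured in the norm

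$$\|G\|_*=\sum_i\max_j|G_{ij}|.$$

### 3.1 Random subnetworks

Set $P_j=1$ for the inputs, and define recursively

$$P_i=\max\Big\{1,\ \sum_j|W_{ij}|P_j\Big\},\qquad R(\theta)=\max_iP_i .$$

We call $R(\theta)$ the *path norm*. If the rows of layer $l$ have $\ell_1$-norm at most $R_l\ge1$, then $R(\theta)\le R_1\cdots R_D$.

A random network of fan-in at most one is drawn as follows. Independently for each neuron $i$, select the connection from $j$ with probability

$$p_{ij}=|W_{ij}|P_j/P_i,$$

and select none with the remaining probability. The selected connection gets the weight $\operatorname{sign}(W_{ij})P_i/P_j$. All other incoming weights are zero.

The *level-$k$ subnetwork* $\theta_k$ is the mean of $k$ independent parameter vectors of this kind. It has fan-in at most $k$, and $\mathbb E\theta_k=\theta$. Its weights $\tilde W$ satisfy $\sum_j|\tilde W_{ij}|P_j\le P_i$.

### 3.2 Extrapolation across levels

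An *extrapolation rule of order $q$* is a finite family of real numbers $c_k$, indexed by positive integers, such that

$$\sum_kc_k\,p(1/k)=p(0)\qquad\text{for all polynomials $p$ of degree less than $q$.}\tag{1}$$

Its *weight* is $A=\sum_k|c_k|$. Given a rule, draw a level $k$ with probability $|c_k|/A$, draw $\theta_k$, and set

$$\hat g(\theta)=A\operatorname{sign}(c_k)\,\nabla\mathcal L_B(\theta_k).\tag{2}$$

This estimator can be used in any optimizer. Algorithm 1 shows it within linearized Bregman iterations for a convex regularizer $J$. The choice $J=0$ gives stochastic gradient descent.

> **Algorithm 1: Extrapolated multilevel mirror descent**
>
> **Input:** a rule $(c_k)$, step sizes $\tau_t$, and $v^{(0)}\in\mathbb R^N$.
>
> **For** $t=0,1,\dots$
> 1. Set $\theta^{(t)}=\operatorname{prox}_J(v^{(t)})$.
> 2. Draw a batch $B$, a level $k$ and the subnetwork $\theta^{(t)}_k$.
> 3. Set $v^{(t+1)}=v^{(t)}-\tau_tA\operatorname{sign}(c_k)\nabla\mathcal L_B(\theta^{(t)}_k)$.

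We use two rules. The first has levels within a factor of two of each other, and the second has bounded weight. Both are constructed in Appendix A.1.

**Proposition 3.1.** *For integers $q\ge2$ and $\kappa\ge1$, there is a rule of order $q$ on the levels $\kappa q,\kappa(q+1),\dots,\kappa(2q-1)$ with $A\le11^q$.*

**Proposition 3.2.** *For integers $q\ge2$ and $k_0\ge12q^2$, there is a rule of order $q$ on levels in $[k_0,17q^2k_0]$ with $A\le2$.*

The method differs from Multilevel LinBreg in the role of the coarse levels. There, the iterate itself is sparse and coarse steps improve its active weights. Here the iterate may be dense. It is stored like a dual variable, and the coarse levels together supply its gradient.

## 4 Convergence Analysis

We make one assumption on the nonlinearities and one on the weights.

**Assumption 1.** *We have $\phi(0)=0$. Moreover, $|\phi^{(m)}|\le m!$ and $|\psi_y^{(m)}|\le m!$ on $\mathbb R$ for all $m\ge1$ and all labels $y$.*

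This holds for $\tanh$, by induction on the Taylor coefficients in $\tanh'=1-\tanh^2$. It therefore holds for the logistic loss

$$\psi_y(a)=\tfrac12\log(1+e^{-2ya}),\qquad \psi_y'(a)=\tfrac12(\tanh a-y),\qquad y=\pm1.\tag{3}$$

By Cauchy's estimates, it holds after a shift and rescaling for every function whose derivative is bounded and holomorphic on a strip around $\mathbb R$. This includes softplus, SiLU and GELU, at the price of a constant factor per layer in the path norm.

**Assumption 2.** *The path norm satisfies $R(\theta)\le R$.*

The analysis rests on two lemmas. The first says that Taylor polynomials are extrapolated exactly.

**Lemma 4.1.** *Let $\Delta$ be the mean of $k$ independent copies of a bounded, centered random vector. For $m\ge1$, the tensor $\mathbb E\Delta^{\otimes m}$ is a polynomial in $1/k$ of degree less than $m$ with zero constant term.*

*Proof.* Expand the tensor power and group the index tuples by the partition of $\{1,\dots,m\}$ that they induce. Partitions with a singleton contribute zero. Any other partition has $b\le m/2$ blocks. It contributes a fixed tensor times $k^{-m}k(k-1)\cdots(k-b+1)$, which has the stated form. ∎

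The second lemma controls the Taylor remainder. Note that $\theta_k-\theta$ need not be small: its rows can have about twice the $\ell_1$-norm of the rows of $\theta$. The proof, given in Appendix A.2, uses cancellation at each neuron.

**Lemma 4.2.** *Let Assumptions 1 and 2 hold, and let $q\ge2$ and $k\ge1$. Fix $(x,y)$ and a direction $U$ with $\sum_j|U_{ij}|\le1$ for all $i$. Define*

$$g(z)=\big\langle\nabla\ell(\theta+z(\theta_k-\theta);x,y),U\big\rangle .$$

*For every $z\in[0,1]$, we have $|g(z)|\le10DR^2$ almost surely, and*

$$\frac{\mathbb E|g^{(q)}(z)|}{q!}\le10DR^2\left(\frac{512\,D^4R^2q}{k}\right)^{q/2}.$$

**Theorem 4.3.** *Let Assumption 1 hold, let $R\ge1$ and $\varepsilon\in(0,1/2]$, and put $q=\lceil\log_2(10DR^2/\varepsilon)\rceil$. There are extrapolation rules, depending only on $D,R,\varepsilon$, such that*

$$\Big\|\sum_kc_k\,\mathbb E\nabla\ell(\theta_k;x,y)-\nabla\ell(\theta;x,y)\Big\|_*\le\varepsilon\tag{4}$$

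*for all widths, all $\theta$ satisfying Assumption 2, and all $(x,y)$. The rule can be chosen with either of the following properties, where the implied constants are absolute:*

*(a) all levels are $O(D^4R^2q)$, and $A\le11^q=\operatorname{poly}(DR/\varepsilon)$;*

*(b) all levels are $O(D^4R^2q^3+q^4)$, and $A\le2$.*

*Proof.* Let $\Delta=\theta_k-\theta$. By Lemma 4.1,

$$p(1/k)=\sum_{m<q}\frac1{m!}\,\mathbb E\,\nabla^{m+1}\ell(\theta;x,y)[\Delta^{\otimes m},\cdot\,]$$

defines a vector-valued polynomial of degree less than $q$, with $p(0)=\nabla\ell(\theta;x,y)$. For $U$ and $g$ as in Lemma 4.2, Taylor's formula gives

$$\big\langle\mathbb E\nabla\ell(\theta_k;x,y)-p(1/k),U\big\rangle=\int_0^1q(1-z)^{q-1}\,\frac{\mathbb Eg^{(q)}(z)}{q!}\,dz .$$

The supremum of the left side over $U$ is the norm $\|\cdot\|_*$ of the difference. Put $\kappa=\lceil2^{18}D^4R^2\rceil$. For $k\ge\kappa q$, Lemma 4.2 yields

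$$\|\mathbb E\nabla\ell(\theta_k;x,y)-p(1/k)\|_*\le10DR^2\,22^{-q}.$$

For (a), use Proposition 3.1. For (b), use Proposition 3.2 with $k_0=\kappa q+12q^2$. In both cases all levels are at least $\kappa q$, and $A\le11^q$. By (1), the left side of (4) is at most $10DR^2\,2^{-q}\le\varepsilon$. ∎

Since (4) holds for each example with the same rule, the estimator (2) has bias at most $\varepsilon$ for every batch and every data distribution. Appendix B bounds its second moment under rule (b).

We now pass from gradients to entire runs. A *training algorithm with noise level $\sigma$* is any randomized procedure that works in rounds. In each round it chooses $\theta$ and $B$ based on the past, and observes

$$\nabla\mathcal L_B(\theta)+\sigma\zeta,\qquad\zeta\sim\mathcal N(0,I_N),\tag{5}$$

with fresh noise. This includes noisy versions of SGD, Adam and LinBreg, combined with any schedule of pruning, rewinding and fine-tuning.

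**Corollary 4.4.** *Let Assumption 1 hold and let $\sigma,\delta\in(0,1/2]$. Suppose a training algorithm uses $T$ rounds and only queries networks satisfying Assumption 2. Then a second training algorithm with the same noise level reproduces the joint law of all its iterates and its output, within total variation distance $\delta$. The second algorithm uses $\operatorname{poly}(DRNT/(\sigma\delta))$ rounds and only queries networks of fan-in*

$$O\Big(D^4R^2\log\frac{DRNT}{\sigma\delta}\Big).$$

*Proof.* Take rule (a) with $\varepsilon=\sigma\delta/\sqrt{NT}$, and put $M=\lceil(10ADR^2/\varepsilon)^2\rceil$. To answer a query $(\theta,B)$, average $M$ independent copies of (2), each computed from a noisy observation (5).

Given the sampled levels and subnetworks, the average is Gaussian with some mean $\bar g$ and covariance $\sigma^2A^2M^{-1}I$. Since $M\ge A^2$, we can add independent noise to make the covariance $\sigma^2I$.

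Each entry of $\bar g$ has bias at most $\varepsilon$ by Theorem 4.3. It has variance at most $\varepsilon^2$ by the first bound in Lemma 4.2. By convexity, the Kullback–Leibler divergence of the simulated answer from (5) is at most

$$\frac{\mathbb E\|\bar g-\nabla\mathcal L_B(\theta)\|_2^2}{2\sigma^2}\le\frac{N\varepsilon^2}{\sigma^2}=\frac{\delta^2}{T}.$$

The chain rule over the $T$ rounds and Pinsker's inequality finish the proof. ∎

The argument never compares two nearby trajectories, so it applies even when training is unstable. Any probability guarantee for the original algorithm, for instance on its test error, transfers with an additional failure probability of at most $\delta$.

**Remark 4.5.** Full gradients can be avoided too, by requesting one partial derivative at a time at a further factor $N$ in cost. The derivative with respect to $W_{ij}$ at $\theta_k$ involves only the paths that end in $o$ or in $j$. For $k\ge2$, these contain at most $4k^D$ weights. For fixed $D$ and $R$, the *total* number of active weights in Corollary 4.4 can thus be made polylogarithmic.

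## 5 Optimality

We now take $D=1$ and the logistic loss (3). Thus $\mathcal L(\theta)=\mathbb E\,\psi_y(\langle\theta,x\rangle)$, where $x\in[-1,1]^N$ has first entry $1$.

A *$k$-sparse algorithm* adaptively observes $\nabla\mathcal L(\theta)+\sigma\zeta$ at vectors $\theta$ with at most $k$ non-zero entries. Its memory, its computation and the norms of its queries are unrestricted. Its output $\hat\theta$ may be dense. It *succeeds* on a distribution if, with probability at least $2/3$,

$$\mathcal L(\hat\theta)\le\min_{\|\theta\|_1\le R}\mathcal L(\theta)+\varepsilon .$$

The lower bound hides information in an oscillation that a dense model detects and a sparse model averages out. Let $\vartheta$ be uniform on $[0,2\pi)$. Given $\vartheta$, let $u_1,\dots,u_n\in\{\pm1\}$ be independent with mean $\sin\vartheta$.

**Lemma 5.1.** *Let $G:\{\pm1\}^n\to[-1,1]$ depend on at most $K\ge1$ coordinates. For every integer $m\ge1$,*

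$$|\mathbb E[G(u)\sin m\vartheta]|\le e^{-m^2/(2K)}.$$

*The expectation is zero if $K<m$.*

*Proof.* We may assume that $G$ is a function of $u_1,\dots,u_K$. Then

$$p(\vartheta)=\mathbb E[G(u)\mid\vartheta]=\sum_{u\in\{\pm1\}^K}G(u)\prod_{i=1}^K\frac{1+u_i\sin\vartheta}{2}$$

is a trigonometric polynomial of degree at most $K$. This gives the last claim.

For complex $w$ we have $|1+\sin w|+|1-\sin w|=2\cosh(\operatorname{Im}w)$. Hence $|p(\vartheta+ib)|\le\cosh^Kb\le e^{Kb^2/2}$. Shifting the contour gives $|\mathbb E[p(\vartheta)e^{im\vartheta}]|\le e^{-mb+Kb^2/2}$. Take $b=m/K$. ∎

**Lemma 5.2.** *Let $\rho\ge1$ and $f(u)=\frac\rho n\sum_iu_i$. For odd $m\ge1$,*

$$\mathbb E[\tanh f(u)\,\sin m\vartheta]\ge\frac1\rho e^{-\pi m/(2\rho)}-\frac\rho{\sqrt n}.$$

*Proof.* Replacing $f(u)$ by $\rho\sin\vartheta$ changes the expectation by at most $\rho/\sqrt n$. Define $b_j>0$ by $\sinh b_j=\pi(j+\frac12)/\rho$. The partial fraction expansion of $\tanh$ reads

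$$\tanh(\rho\sin\vartheta)=\frac2\rho\sum_{j\ge0}\frac{\sin\vartheta}{\sin^2\vartheta+\sinh^2b_j}.$$

Summing a geometric series gives

$$\frac{\sin\vartheta}{\sin^2\vartheta+\sinh^2b}=\frac2{\cosh b}\sum_{\nu\ge1\text{ odd}}e^{-\nu b}\sin\nu\vartheta .$$

Therefore

$$\mathbb E[\tanh(\rho\sin\vartheta)\sin m\vartheta]=\frac2\rho\sum_{j\ge0}\frac{e^{-mb_j}}{\cosh b_j}.$$

All terms are positive. Keep the first, and use $b_0\le\pi/(2\rho)$ and $\cosh b_0\le\sqrt{1+\pi^2/4}<2$. ∎

**Theorem 5.3.** *Let $R\ge2$, $0<\varepsilon\le R^{-20}$ and $\Lambda=\log(1/\varepsilon)$. There is an absolute constant $C$ such that the following hold.*

*(a) If $k\ge CR\Lambda$, some $k$-sparse algorithm succeeds on every distribution, using a number of queries*

$$T\le(1+\sigma^2)\log^2(2N)\;\varepsilon^{-C}\exp\Big(\frac{CR^2\Lambda^2}{k}\Big).$$

*(b) For $N=\lceil1/\varepsilon\rceil+2$, every $k$-sparse algorithm that succeeds on every distribution needs*

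$$T\ge\frac{\sigma^2\varepsilon}{18}\exp\Big(\frac{R^2\Lambda^2}{2304\,(k+1)}\Big).$$

*(c) For the same $N$, if $k+1<R\Lambda/48$, no $k$-sparse algorithm succeeds on every distribution. This holds even with $\sigma=0$ and arbitrarily many queries.*

*Proof.* Part (a) is proved in Appendix A.3. For (b) and (c), let $\rho=R/2$ and $n=\lceil1/\varepsilon\rceil$. Let $m$ be the largest odd integer not exceeding $R\Lambda/16$. Since $R\Lambda/16\ge1$, we have $m\ge R\Lambda/48$. Lemma 5.2 and $R\le\varepsilon^{-1/20}$ give

$$I:=\mathbb E[\tanh f(u)\sin m\vartheta]\ge\frac{\varepsilon^{1/5}}\rho-\rho\,\varepsilon^{1/2}\ge\varepsilon^{1/4}.$$

*Two distributions.* Write $x=(1,z,u)$. Each of $\mathcal D_+$ and $\mathcal D_-$ is a mixture of two components.

- With probability $\omega$, draw $(\vartheta,u)$ as above. Given $\vartheta$, independently draw $z\in\{\pm1\}$ with mean $\pm\sin m\vartheta$, and a uniform label $y$.
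- With probability $1-\omega$, draw a uniform label $y$, and set $z=0$ and $u=(y/\rho,\dots,y/\rho)$.

Let $S\in[0,\rho]$ be the mean of $f\tanh f$ in the first component. Choose $\omega$ so that

$$\omega S=(1-\omega)(1-\tanh1).$$

Then $\omega\ge1/(6\rho)=1/(3R)$. Let $\mathcal L_\pm$ denote the two losses.

*No output is good for both.* Put $\theta^\circ=(0,0,\rho/n,\dots,\rho/n)$, so that $\langle\theta^\circ,x\rangle=f(u)$ and $\mathcal L_+(\theta^\circ)=\mathcal L_-(\theta^\circ)$. The first entry of $\nabla\mathcal L_\pm(\theta^\circ)$ vanishes by symmetry. By exchangeability, each $u$-entry equals

$$\frac{\omega S-(1-\omega)(1-\tanh1)}{2\rho}=0.$$

The $z$-entry is $\pm\gamma$, where $\gamma=\omega I/2\le1/2$ satisfies $\gamma^2\ge\varepsilon^{1/2}/(36R^2)>\varepsilon$.

Thus $\theta^\circ$ minimizes the convex function $\mathcal L_++\mathcal L_-$ over $\mathbb R^N$. On the other hand, $\psi_y''\le1/2$ implies

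$$\mathcal L_\pm(\theta^\circ\mp2\gamma e_z)\le\mathcal L_\pm(\theta^\circ)-\gamma^2,$$

and these two points have $\ell_1$-norm at most $\rho+1\le R$. So the two excess losses of any $\hat\theta$ sum to at least $2\gamma^2>2\varepsilon$. If an algorithm succeeds on both distributions, its two output laws have total variation distance at least $1/3$.

*Sparse queries barely distinguish them.* Let $\theta$ be $k$-sparse. For each coordinate $i$,

$$\partial_i\mathcal L_+(\theta)-\partial_i\mathcal L_-(\theta)=2\omega\,\mathbb E[G_i(u)\sin m\vartheta],\qquad G_i(u)=\frac14\sum_{y,z=\pm1}z\,\partial_i\ell(\theta;(1,z,u),y).$$

The function $G_i$ is bounded by $1$ and depends on at most $k+1$ coordinates. By Lemma 5.1,

$$\|\nabla\mathcal L_+(\theta)-\nabla\mathcal L_-(\theta)\|_\infty\le2e^{-m^2/(2k+2)},\tag{6}$$

and the difference is zero if $k+1<m$. This proves (c).

For $\sigma>0$, the chain rule and (6) bound the Kullback–Leibler divergence between the two transcripts by $2TN\sigma^{-2}e^{-m^2/(k+1)}$. By Pinsker's inequality, it must be at least $2/9$. Since $N\le2/\varepsilon$, part (b) follows. ∎

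**Remark 5.4.** The same instance shows that Theorem 4.3(a) is sharp in $R$ and $\varepsilon$, in the range $\varepsilon\le R^{-20}$. Suppose any signed combination of gradients at $k$-sparse points, of total weight $A$, approximates $\nabla\ell(\theta^\circ;x,y)$ within $\varepsilon$ for all $(x,y)$. Integrating its $z$-entry against $\mathcal D_+-\mathcal D_-$ and using (6) gives $\gamma\le\varepsilon+Ae^{-m^2/(2k+2)}$. Since $\gamma\ge2\varepsilon$, a bound $A\le\varepsilon^{-M}$ forces

$$k+1\ge\frac{R^2\log(1/\varepsilon)}{4608\,(M+1)}.$$

Some smoothness of the activation is also necessary.

**Proposition 5.5.** *Let $n\ge3$ be odd. Consider the network $x\mapsto b\max\{\langle w,x\rangle,0\}$ with logistic loss, at $b=1$ and $w=(1/n,\dots,1/n)$. Its path norm is $1$. Every signed combination of gradients at parameters with $\|w\|_0\le n-2$ approximates its gradient with worst-case error $\Omega(n^{-1/2})$.*

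*Proof.* For $x\in\{\pm1\}^n$, take the difference of the $w_1$-derivatives for the labels $-1$ and $1$. At the dense network it equals $x_1\mathbf 1\{\sum_ix_i>0\}$. Under the uniform distribution, its correlation with $x_2\cdots x_n$ has absolute value $2^{-n}\binom{n-1}{(n-1)/2}=\Theta(n^{-1/2})$. At each sparse network the difference is independent of one of $x_2,\dots,x_n$, so this correlation is zero. ∎

## 6 Conclusion and Outlook

For smooth networks of bounded path norm, sparse forward passes carry all the information that dense training uses. With polynomial overhead, fan-in of order $R^2\log(1/\varepsilon)$ is sufficient at fixed depth and high accuracy, and in the worst case it is necessary.

The result has limits. It is informative when $R^2$ is small compared with the width, as under mean-field scaling or row-wise $\ell_1$ constraints. It gives no savings for dense layers at He initialization, whose path norm grows with the width. The method stores dense parameters, its constants are large, and we have not tested it numerically. Corollary 4.4 bounds the size of the evaluated networks and does not assert a smaller total running time. Natural next questions are the optimal dependence on the depth, the optimal fan-in for rules of bounded weight, and conditions on the data under which ReLU networks obey a similar bound.

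## A Deferred proofs

We use the Marcinkiewicz–Zygmund inequality in the following form. If $\bar X$ is the mean of $k$ independent copies of $X$, and $2\le p<\infty$, then

$$\|\bar X-\mathbb EX\|_{L^p}\le2\sqrt{p/k}\,\|X\|_{L^p}.\tag{7}$$

It follows from symmetrization, Khintchine's inequality and the triangle inequality in $L^{p/2}$.

### A.1 Proofs for Section 3

*Proof of Proposition 3.1.* Let $k_j=\kappa(q+j)$ for $0\le j<q$. Lagrange interpolation at the points $1/k_j$ gives (1) with $c_{k_j}=\prod_{i\ne j}k_j/(k_j-k_i)$. Hence

$$A=\sum_{j=0}^{q-1}\frac{(q+j)^{q-1}}{j!\,(q-1-j)!}\le\frac{(4q)^{q-1}}{(q-1)!}\le(4e)^q\le11^q .\qquad∎$$

*Proof of Proposition 3.2.* Put $K=(1+16q^2)k_0$ and $I=[1/K,1/k_0]$. Let $p$ have degree less than $q$, with $|p(1/k)|\le1$ for all integers $k\in[k_0,K]$. Write $M=\max_I|p|$.

The interval $I$ has length at least $2/(3k_0)$, so Markov's polynomial inequality gives $|p'|\le3q^2k_0M$ on $I$. Every point of $I$ is within $k_0^{-2}$ of one of the points $1/k$. Thus $M\le1+M/4$, that is, $M\le4/3$.

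The increasing affine map from $I$ onto $[-1,1]$ sends $0$ to $-1-1/(8q^2)$. By the extremal property of the Chebyshev polynomial $T_q$,

$$|p(0)|\le M\,T_q\Big(1+\frac1{8q^2}\Big)\le\frac43\cosh\frac12<2 .$$

So the functional $(p(1/k))_{k_0\le k\le K}\mapsto p(0)$ has norm at most $2$ with respect to the maximum norm. A Hahn–Banach extension gives coefficients satisfying (1) with $\sum_k|c_k|\le2$. They can be computed by a linear program. ∎

### A.2 Proof of Lemma 4.2

Let $W_{ij}(z)$, $a_i(z)$ and $h_i(z)$ refer to the network $\theta+z(\theta_k-\theta)$. The numbers $P_i\in[1,R]$ always refer to $\theta$. For $z\in[0,1]$ we have $\sum_j|W_{ij}(z)|P_j\le P_i$. Since $|\phi(a)|\le|a|$, induction gives $|a_i(z)|,|h_i(z)|\le P_i$.

Fix $z\in[0,1]$ and set

$$\eta=\frac1{8D^2R},\qquad r=\frac\eta2\sqrt{\frac k{2q}},\qquad\chi=\Big(1-\frac1{2D}\Big)^{-1}.$$

Then $r^{-2}=512D^4R^2q/k$, and $\chi^D\le2$ by Bernoulli's inequality.

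**Step 1: a norm on Taylor coefficients.** For a finite family $u=(u_j)$ of random smooth functions, write $[u_j]_m=u_j^{(m)}(z)/m!$ and define

$$\|u\|_\diamond=\sum_{m=0}^qr^m\max_j\big\|[u_j]_m\big\|_{L^{2q/m}}.$$

For $m=0$ the norm is that of $L^\infty$. Let $|u|_\diamond$ be the same sum without the term $m=0$.

By the Leibniz rule and Hölder's inequality, entrywise products satisfy

$$\|uv\|_\diamond\le\|u\|_\diamond\|v\|_\diamond.\tag{8}$$

**Step 2: nonlinearities.** Up to order $q$, the Taylor coefficients of $\phi(P_iu_i)/P_i$ at $z$ are those of

$$\sum_{\nu=0}^q\frac{\phi^{(\nu)}(P_iu_i(z))}{\nu!}\,P_i^{\nu-1}\,(u_i-u_i(z))^\nu .$$

For $\nu\ge1$, the random factor in front of the power is bounded by $R^{\nu-1}$. In the corresponding expansion of $\phi'(P_iu_i)$, it is bounded by $(\nu+1)R^\nu$ for all $\nu\ge0$. If $R|u|_\diamond\le1/(2D)$, then (8) and summation over $\nu$ give

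$$\big|(\phi(P_iu_i)/P_i)_i\big|_\diamond\le\chi|u|_\diamond,\qquad\big\|(\phi'(P_iu_i))_i\big\|_\diamond\le\chi^2.\tag{9}$$

The second bound also holds with $\psi_y'$ in place of $\phi'$.

**Step 3: sampled linear maps.** Suppose each $u_j$ depends only on the sampling in the layer of $j$ and below. Define

$$(\mathcal Wu)_i=\frac1{P_i}\sum_jW_{ij}(\cdot)\,P_j\,u_j .$$

We claim that

$$|\mathcal Wu|_\diamond\le|u|_\diamond+\eta\|u\|_\diamond,\qquad\|\mathcal Wu\|_\diamond\le(1+\eta)\|u\|_\diamond.\tag{10}$$

Fix a neuron $i$, and let $J_1,\dots,J_k$ be its sampled connections. They are independent of the $\sigma$-algebra $\mathcal F$ generated by the sampling in lower layers. Put

$$X^m_\nu=\operatorname{sign}(W_{iJ_\nu})\,[u_{J_\nu}]_m,$$

with value $0$ if no connection was selected. Let $\bar X^m$ be the mean over $\nu$, and let $\mu^m=\mathbb E[X_1^m\mid\mathcal F]$. Since $W_{ij}(\cdot)$ is affine,

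$$[(\mathcal Wu)_i]_m=(1-z)\mu^m+z\bar X^m+\big(\bar X^{m-1}-\mu^{m-1}\big),$$

where the last bracket is absent for $m=0$.

By independence, $\|X^m_\nu\|_{L^p}\le\max_j\|[u_j]_m\|_{L^p}$ for every $p\ge1$. The same bound then holds for $(1-z)\mu^m+z\bar X^m$. For the bracket, apply (7) conditionally on $\mathcal F$ with $p=2q/m\in[2,2q]$, and take the $L^p$-norm of the result. This bounds its norm by

$$2\sqrt{2q/k}\,\max_j\|[u_j]_{m-1}\|_{L^{2q/m}}\le\frac\eta r\max_j\|[u_j]_{m-1}\|_{L^{2q/(m-1)}}.$$

Taking the maximum over $i$, multiplying by $r^m$ and summing proves (10).

**Step 4: the forward pass.** Let $\alpha_l=|(a_i/P_i)_i|_\diamond$, with $i$ in layers $1,\dots,l$. Let $\beta_l=|(h_j/P_j)_j|_\diamond$, with $j$ in layers $0,\dots,l$. Then $\beta_0=0$. We show by induction that

$$\alpha_l\le2l\chi^{l-1}\eta,\qquad\beta_l\le\chi\alpha_l\le1.$$

If $\beta_{l-1}\le1$, the normalized activations below layer $l$ have $\|\cdot\|_\diamond\le2$. So (10) gives $\alpha_l\le\beta_{l-1}+2\eta$, which yields the first bound. In particular,

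$$R\alpha_l\le4DR\eta=\frac1{2D}.$$

Hence (9) applies and gives $\beta_l\le\chi\alpha_l\le1/(2D-1)\le1$.

**Step 5: the directional derivative.** Let $\dot a_i$ be the derivative of $a_i$ with respect to the weights in direction $U$. Then

$$\dot a_i=\sum_jU_{ij}h_j+\sum_{j\text{ not an input}}W_{ij}(\cdot)\,\phi'(a_j)\,\dot a_j,\qquad g=\psi_y'(a_o)\,\dot a_o .$$

Let $\omega_l=\|(\dot a_i/P_i)_i\|_\diamond$, with $i$ in layers $1,\dots,l$, and let $\omega_0=0$. Since $\sum_j|U_{ij}|P_j/P_i\le R$, Step 4 and (8)–(10) give

$$\omega_l\le2R+(1+\eta)\chi^2\,\omega_{l-1}.$$

It follows that

$$\|g\|_\diamond\le\chi^2R\,\omega_D\le2DR^2(1+\eta)^D\chi^{2D}\le8e^{1/8}DR^2\le10DR^2 .$$

The terms $m=0$ and $m=q$ of this norm give the two assertions. ∎

### A.3 Proof of Theorem 5.3(a)

For small $k$, the sampling noise is too large for Lemma 4.2 to be useful. We therefore first remove the high frequencies of $\psi_y'$ by shifting the intercept. Below, $C$ denotes absolute constants.

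**Smoothing.** Fix a real, even Schwartz function $V$ whose Fourier transform $\int V(b)e^{-i\xi b}db$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\Xi\ge1$, put

$$\Psi_y(a)=\int\psi_y'(a+b/\Xi)\,V(b)\,db .$$

The identity $\tanh a=\int_0^\infty\sin(\xi a)/\sinh(\pi\xi/2)\,d\xi$ gives $\|\Psi_y-\psi_y'\|_\infty\le Ce^{-\Xi}$. Bernstein's inequality $\|V^{(Q)}\|_{L^1}\le2^Q\|V\|_{L^1}$ gives $\|\Psi_y^{(Q)}\|_\infty\le C(2\Xi)^Q$ for all $Q$.

**Extrapolation.** Choose

$$\Xi=C_1\Lambda,\qquad Q=\big\lceil C_2(\Lambda+R^2\Lambda^2/k)\big\rceil,$$

where first $C_1$ and then $C_2$ are sufficiently large. If the constant in $k\ge CR\Lambda$ is large enough, then $2Q\le k$. Apply Proposition 3.1 with order $Q$ and $\kappa=\lfloor k/(2Q)\rfloor$. All its levels $k'$ lie in $[k/4,k-1]$.

Let $\|\theta\|_1\le R$. By (7), $\|\langle\theta_{k'}-\theta,x\rangle\|_{L^Q}\le2R\sqrt{Q/k'}$. The order-$Q$ Taylor remainder of $\Psi_y(\langle\theta_{k'},x\rangle)$ around $\langle\theta,x\rangle$ therefore has expected absolute value at most

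$$\frac{C(2\Xi)^Q\big(2R\sqrt{Q/k'}\big)^Q}{Q!}\le C\Big(\frac{8e\,\Xi R}{\sqrt{Qk}}\Big)^Q\le C\,22^{-Q}.$$

Lemma 4.1 and (1) now give

$$\Big|\sum_{k'}c_{k'}\,\mathbb E\Psi_y(\langle\theta_{k'},x\rangle)-\psi_y'(\langle\theta,x\rangle)\Big|\le C(2^{-Q}+e^{-\Xi})\le\frac\varepsilon{12R}.$$

**The estimator.** Draw $k'$ and $\theta_{k'}$ as in (2), and independently draw $b$ with density $|V|/\|V\|_{L^1}$. Query the $k$-sparse vector $\theta_{k'}+(b/\Xi)e_1$. Multiply the answer by $A\|V\|_{L^1}\operatorname{sign}(c_{k'}V(b))$. The result $\hat g$ satisfies

$$\|\mathbb E\hat g-\nabla\mathcal L(\theta)\|_\infty\le\frac\varepsilon{12R},\qquad\mathbb E\|\hat g\|_\infty^2\le H^2:=C\,121^Q\big(1+\sigma^2\log(2N)\big).$$

**Optimization.** Run entropic mirror descent on the $2N$ vertices of the $\ell_1$-ball, using these estimates. The standard bound (Beck & Teboulle, 2003) states that, for arbitrary vectors $\hat g_t$, step size $\tau$, and every $\theta$ in the ball,

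$$\sum_{t=1}^T\langle\hat g_t,\theta^{(t)}-\theta\rangle\le\frac{R\log(2N)}\tau+\frac{\tau R}2\sum_{t=1}^T\|\hat g_t\|_\infty^2 .$$

Optimize $\tau$ and use convexity. The averaged iterate then has expected excess loss at most

$$RH\sqrt{2\log(2N)/T}+\varepsilon/6 .$$

This is at most $\varepsilon/3$ for $T=\lceil72R^2H^2\log(2N)/\varepsilon^2\rceil$, which satisfies the stated bound. The averaged iterate lies in the ball, so its excess loss is non-negative. Markov's inequality gives success probability at least $2/3$. ∎

## B Variance and computational cost

Write $f_S$ and $f_D$ for the costs of a sparse and a dense forward pass. In the accounting of Evci et al. (2020) and Lunk et al. (2026), a step of Algorithm 1 costs $2f_S+f_D$, the same as a LinBreg step. Drawing the subnetwork takes one further pass over the weights, shared by the batch.

It remains to check that rule (b) does not amplify the noise much. Define $s_o=1$ and $s_j=\sum_i|W_{ij}|s_i$. The chain rule gives the usual bound for the dense gradient,

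$$|\partial\ell/\partial W_{ij}|\le s_iP_j .$$

We leave the output neuron unsampled, which adds only one weight per neuron of the last hidden layer. Estimate (4) remains valid, since for that neuron $\bar X^m$ is replaced by $\mu^m$ in Step 3.

**Proposition B.1.** *Let Assumptions 1 and 2 hold for a network without skip connections between non-input neurons. Suppose $s_iP_i\le\beta s_jP_j$ whenever $i$ and $j$ are hidden neurons with $W_{ij}\ne0$. With the output neuron unsampled and rule (b), whose levels are at least $k_0$,*

$$\mathbb E\,\hat g_{ij}^2\le4e^{\beta D/k_0}(s_iP_j)^2\qquad\text{for all weights }W_{ij}.$$

*Proof.* Fix a level $k$, and define $\tilde s_j$ like $s_j$ for the network $\theta_k$. Put $\pi_j=s_jP_j$ and $\tilde\pi_j=\tilde s_jP_j$. These agree on the last hidden layer and at the output.

For a hidden neuron $j$ in an earlier layer,

$$\pi_j=\sum_ip_{ij}\pi_i,\qquad\tilde\pi_j=\sum_i\frac{N_{ij}}k\,\tilde\pi_i .$$

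Here the variables $N_{ij}\sim\operatorname{Bin}(k,p_{ij})$ are independent over $i$, and independent of the $\tilde\pi_i$. Suppose $\mathbb E\tilde\pi_i^2\le c\,\pi_i^2$ in the layer above $j$. Then

$$\mathbb E\tilde\pi_j^2\le\mathbb E\Big(\sum_ip_{ij}\tilde\pi_i\Big)^2+\frac1k\sum_ip_{ij}\,\mathbb E\tilde\pi_i^2\le c\Big(1+\frac\beta k\Big)\pi_j^2 .$$

By induction, $\mathbb E\tilde s_i^2\le e^{\beta D/k}s_i^2$ for all non-input neurons. The claim follows from $|\hat g_{ij}|\le2\tilde s_iP_j$. ∎

When $\beta D\le k_0$, the second moment of the sparse estimator is thus within a factor $4e$ of the usual bound for the dense gradient, at every width.
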